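\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[a4paper, left=1.1in, right=1.1in]{geometry}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\epsilon}
\newcommand{\w}{\omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Short Proofs of Exact Wasserstein Convergence Rates for
Metropolis-Hastings Independence Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brown and Jones proved that the worst-case convergence rate of the
Metropolis-Hastings independence sampler in bounded Wasserstein distances is
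its rate in total variation. We give a short, elementary proof of their upper
and lower bounds, with the same constants and without their semicontinuity and
$\sigma$-compactness assumptions. The argument subtracts the stationary part of
the kernel and applies a union bound to what remains. The same subtraction
gives a short proof of their theorem that all initial points have the same
rate, with no use of the Smith-Tierney formula. A separate argument extends
this second theorem from locally Lipschitz densities to continuous ones.
\end{abstract}

\section{Introduction}

The Metropolis-Hastings algorithm \citep{Hastings1970, Metropolis1953} is a
standard way to simulate from a target density $\pi$ on
$\Theta \subseteq \R^d$. Its most basic form, the Metropolis-Hastings
independence (MHI) sampler, draws every proposal from one density $q$. It is
also among the few samplers on a general state space whose convergence rate is
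known exactly.

In total variation, this rate is $1 - \e^*$, where
$\e^* = \inf_\Theta q/\pi$. The upper bound comes from a minorization condition
\citep{Mengersen1996, Tierney1994}. Wang \citep{Wang2022} proved the matching
worst-case lower bound by starting where $q/\pi$ is nearly minimal and
considering the event that every proposal is rejected. This scheme has since
been extended to other samplers \citep{Bertholom2026}. Under Lipschitz
conditions, Wang also deduced from the exact transition probabilities of Smith
and Tierney \citep{Smith1996} that all initial points have the same rate.

Wasserstein distances are a common alternative to total variation, particularly
in high dimensions \citep{Hairer2014}, but lower bounds for them are more
delicate. Repeated rejection leaves an atom at the initial point, and an atom
can be spread over a small neighborhood at little transport cost. Accordingly,
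the general Wasserstein lower bound in terms of the rejection probability loses
a factor $1 + 1/d$ in the exponent \citep[Theorem 3]{BrownJonesLower}.

The main theorem of Brown and Jones \citep[Theorem 1]{BrownJones2024} shows
that the MHI sampler nevertheless has worst-case rate $1 - \e^*$ in bounded
Wasserstein distances. To prove the lower bound, they exhaust $\Theta$ by
compact sets and minimize $q/\pi$ on each. They then build a sampler for each
truncated target, compare it with the original, and carry the errors through a
recursion. Their second general theorem \citep[Theorem 3]{BrownJones2024} gives
the same rate at every initial point. Its proof combines the Smith-Tierney
formula, an estimate of Wang, and approximation bounds for Laplace mollifiers.
We know of no simpler proof of either theorem in the literature.

We prove both theorems from one observation. After the stationary part of the
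kernel is removed, the remaining chain jumps from $\theta$ to $\w$ with density
$\min\{g(\theta), g(\w)\}$ relative to the target, where $\inf g = 0$. Bounding
the minimum by $g(\theta)$ shows that points where $g$ is small are hard to
leave, and this gives the worst-case theorem. Bounding it by $g(\w)$ shows that
they are hard to reach, and this gives the rate at every point. Neither proof
needs truncation, exact transition probabilities, or the Kantorovich-Rubinstein
theorem, and both use fewer hypotheses than the originals.

Several ingredients are borrowed. The splitting of the kernel is classical and
gives the upper bounds in \citep{BrownJones2024, Wang2022}. Starting near the
infimum of $q/\pi$, and examining a ball of radius of order $1/t$ about a
minimizer, are ideas of Wang. Testing against the distance from the initial
point, and against a narrow bump, are ideas of Brown and Jones. Bounds on the
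chance of reaching a rarely proposed set are familiar when $\e^* = 0$
\citep{Brown2026, Roberts2011}. The simplification comes from making these
estimates on the residual chain, where crude one-step bounds are enough.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:worst} contains the
whole proof of the main theorem, and Section~\ref{sec:every} treats arbitrary
initial points. Section~\ref{sec:final} closes with comments on the hypotheses.
The appendix proves an extension to continuous densities, on which nothing else
depends. Results cited from papers on arXiv are numbered as they appear there.

\section{The MHI kernel and Wasserstein distances}
\label{sec:prelim}

As in \citep{BrownJones2024}, the target $\Pi$ and the proposal $Q$ are
distinct probability measures whose Lebesgue densities $\pi$ and $q$ are
positive on a Borel set $\Theta \subseteq \R^d$ and zero elsewhere. For a
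measure $\mu$ and a kernel $K$ on $\Theta$, write
$\mu\varphi = \int \varphi \, d\mu$ and
$K\varphi(\theta) = \int \varphi(\w) K(\theta, d\w)$.

Let $h = q/\pi$ on $\Theta$. From the state $\theta$, the MHI sampler draws
$\w \sim Q$ and moves there with probability $\min\{h(\theta)/h(\w), 1\}$.
Since $Q(d\w) = h(\w) \Pi(d\w)$, its kernel is
\begin{equation}
P(\theta, d\w)
= \min\{h(\theta), h(\w)\} \, \Pi(d\w) + r(\theta) \, \delta_\theta(d\w),
\label{eq:P}
\end{equation}
where $r(\theta)$ is the rejection probability. The minimum is symmetric in
$\theta$ and $\w$, so $\Pi P = \Pi$.

Let $\rho$ be a Borel measurable metric on $\Theta$, for instance a lower
semicontinuous one. The Wasserstein distance $\W_\rho(\mu, \nu)$ is the infimum
of $\int \rho \, d\xi$ over all couplings $\xi$ of $\mu$ and $\nu$. Call
$\varphi$ a \emph{test function} if it is bounded and measurable and
$|\varphi(\theta) - \varphi(\w)| \le \rho(\theta, \w)$ for all $\theta, \w$.
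Integrating this inequality against any coupling gives
\begin{equation}
\W_\rho(\mu, \nu) \ge |\mu\varphi - \nu\varphi|.
\label{eq:test}
\end{equation}

\section{Worst-case convergence rates for MHI samplers}
\label{sec:worst}

Define
\[
\e^* = \inf_{\theta \in \Theta} h(\theta),
\qquad
m(\theta) = \int \rho(\theta, \w) \, \Pi(d\w).
\]
Since $\Pi h = 1$ and $Q \ne \Pi$, we have $0 \le \e^* < 1$. The following is
\citep[Theorem 1]{BrownJones2024}. There the lower bound also assumes that $q$
is lower semicontinuous, $\pi$ is upper semicontinuous, and $\Theta$ is
$\sigma$-compact.

\begin{theorem}
\label{thm:worst}
If $\rho \le 1$, then for every integer $t \ge 1$,
\[
(1 - \e^*)^t \inf_{\theta \in \Theta} m(\theta)
\le \sup_{\theta \in \Theta} \W_\rho(P^t(\theta, \cdot), \Pi)
\le (1 - \e^*)^t \sup_{\theta \in \Theta} m(\theta).
\]
\end{theorem}

\begin{proof}
Put $g = (h - \e^*)/(1 - \e^*)$, so that $\inf g = 0$. By \eqref{eq:P},
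$P = \e^* \Pi + (1 - \e^*) R$, where
\begin{equation}
R(\theta, d\w)
= \min\{g(\theta), g(\w)\} \, \Pi(d\w)
+ \frac{r(\theta)}{1 - \e^*} \, \delta_\theta(d\w).
\label{eq:R}
\end{equation}
This kernel is nonnegative and has total mass one. Since $\Pi P = \Pi$ and
$R^t P = \e^* \Pi + (1 - \e^*) R^{t+1}$, induction gives
\begin{equation}
P^t(\theta, \cdot)
= \left[ 1 - (1 - \e^*)^t \right] \Pi + (1 - \e^*)^t R^t(\theta, \cdot).
\label{eq:split}
\end{equation}

For the upper bound, couple $P^t(\theta, \cdot)$ and $\Pi$ as follows. With
probability $(1 - \e^*)^t$, draw independently from $R^t(\theta, \cdot)$ and
$\Pi$. Otherwise, use one draw from $\Pi$ for both coordinates. The expected
cost is $(1 - \e^*)^t R^t m(\theta) \le (1 - \e^*)^t \sup m$.

For the lower bound, \eqref{eq:test} and \eqref{eq:split} show that every test
function satisfies
\begin{equation}
\W_\rho(P^t(\theta, \cdot), \Pi)
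\ge (1 - \e^*)^t \left| \Pi\varphi - R^t\varphi(\theta) \right|.
\label{eq:lower}
\end{equation}
Take $\varphi = \rho(\theta, \cdot)$, a test function by the triangle
inequality. By \eqref{eq:R}, the chain with kernel $R$ leaves $\theta$ with
probability at most $g(\theta)$ per step, and so with probability at most
$t g(\theta)$ within $t$ steps. As $\varphi(\theta) = 0$ and $\varphi \le 1$,
this gives $R^t\varphi(\theta) \le t g(\theta)$. Hence
\[
\W_\rho(P^t(\theta, \cdot), \Pi)
\ge (1 - \e^*)^t \left[ m(\theta) - t g(\theta) \right]
\ge (1 - \e^*)^t \left[ \inf m - t g(\theta) \right].
\]
Take the supremum over $\theta$ and use $\inf g = 0$.
\end{proof}

When the infimum $\e^*$ is attained, we also recover the exact expression
\citep[Proposition 1]{BrownJones2024} on which the statistical applications of
that paper rest.

\begin{proposition}
\label{prop:exact}
If $h(\theta^*) = \e^*$, then for every $t \ge 1$, whether or not $\rho$ is
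bounded,
\[
\W_\rho(P^t(\theta^*, \cdot), \Pi) = (1 - \e^*)^t m(\theta^*) > 0.
\]
\end{proposition}

\begin{proof}
Neither the coupling above nor \eqref{eq:lower} used $\rho \le 1$. Since
$g(\theta^*) = 0$, we have $R^t(\theta^*, \cdot) = \delta_{\theta^*}$, and the
coupling costs $(1 - \e^*)^t m(\theta^*)$. For the reverse inequality, use
$\varphi = \min\{\rho(\theta^*, \cdot), n\}$ in \eqref{eq:lower} and let
$n \to \infty$. Finally, $m(\theta^*) > 0$ because $\Pi$ has no atoms.
\end{proof}

\section{The convergence rate from each initial point}
\label{sec:every}

We now fix the initial point and let $t$ grow. In this section
$\rho(\theta, \w) = \min\{\norm{\theta - \w}, 1\}$ for an arbitrary norm on
$\R^d$. The next theorem contains \citep[Theorem 3]{BrownJones2024}, which
assumes that $\pi$ and $q$ are bounded and locally Lipschitz on all of $\R^d$.
It also improves the factor $t^{-2(d+1)}$ obtained in the proof given there.

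\begin{theorem}
\label{thm:every}
Suppose $h(\theta^*) = \e^*$ for some $\theta^* \in \Theta$, and $\pi$ and $q$
are Lipschitz on a neighborhood of $\theta^*$ in $\R^d$. Then for each
$\theta \in \Theta$ there is $C > 0$ such that, for all $t \ge 1$,
\[
C t^{-(d+1)} (1 - \e^*)^t
\le \W_\rho(P^t(\theta, \cdot), \Pi)
\le (1 - \e^*)^t.
\]
In particular,
$\lim_{t \to \infty} \W_\rho(P^t(\theta, \cdot), \Pi)^{1/t} = 1 - \e^*$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:worst} gives the upper bound and Proposition~\ref{prop:exact}
covers $\theta = \theta^*$, so let $\theta \ne \theta^*$. Since
$\pi(\theta^*) > 0$, the function $g$ is defined and Lipschitz near $\theta^*$,
and it vanishes at $\theta^*$. We can therefore fix
$0 < c \le \min\{\norm{\theta - \theta^*}, 1\}$ so small that
\[
\pi(\w) \ge \frac{\pi(\theta^*)}{2}
\quad \text{and} \quad
g(\w) \le \frac{\norm{\w - \theta^*}}{2c}
\qquad \text{whenever } \norm{\w - \theta^*} \le c.
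\]
Given $t$, let $\varphi(\w) = (c/t - \norm{\w - \theta^*})_+$. This is a test
function, since it is $1$-Lipschitz for the norm and takes values in $[0, 1]$.
It satisfies $\varphi(\theta) = 0$ and $g\varphi \le \varphi/(2t)$.

In \eqref{eq:R}, the minimum is at most $g(\w)$ and the atom has mass at most
one. Thus, everywhere on $\Theta$,
\[
R\varphi \le \varphi + \Pi(g\varphi) \le \varphi + \frac{\Pi\varphi}{2t}.
\]
Applying this $t$ times gives $R^t\varphi(\theta) \le \Pi\varphi/2$. By
\eqref{eq:lower} and a change of variables,
\[
\frac{\W_\rho(P^t(\theta, \cdot), \Pi)}{(1 - \e^*)^t}
\ge \frac{\Pi\varphi}{2}
\ge \frac{\pi(\theta^*)}{4} \left( \frac{c}{t} \right)^{d+1}
\int_{\R^d} (1 - \norm{u})_+ \, du.
\qedhere
\]
\end{proof}

If only the rate is wanted, then continuity suffices and a minimizer need not
exist. The hypotheses below hold whenever $\pi$ and $q$ are continuous on
$\R^d$.

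\begin{theorem}
\label{thm:continuous}
Suppose $h$ is continuous on $\Theta$ and every nonempty relatively open subset
of $\Theta$ has positive $\Pi$-measure. Then for each $\theta \in \Theta$,
\[
\lim_{t \to \infty} \W_\rho(P^t(\theta, \cdot), \Pi)^{1/t} = 1 - \e^*.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:continuous}.
\end{proof}

\section{Final remarks}
\label{sec:final}

The proof of Theorem~\ref{thm:worst} makes no use of the topology of $\R^d$. It
applies to any $\Pi$-invariant kernel $\e \Pi + (1 - \e) R$ in which $R$ is a
Markov kernel with $\sup_\theta R(\theta, \{\theta\}) = 1$. By contrast,
Theorems~\ref{thm:every} and~\ref{thm:continuous} need some regularity. When
$\e^* > 0$, changing $q$ at a single point can lower $\e^*$ without changing
the law of the chain from any other point. Both theorems also hold in total
variation, since that distance dominates $\W_\rho$ and is at most
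$(1 - \e^*)^t$ by \eqref{eq:split}.

\appendix

\section{Proof of Theorem~\ref{thm:continuous}}
\label{app:continuous}

We write $R^t$ as a mixture and then use a test function that does not depend
on $t$. For $v > 0$, let $A_v = \{g > v\}$ and $G(v) = \Pi(A_v)$. Since
$\int_0^\infty G(v) \, dv = \Pi g = 1$, we may take independent random
variables $V_1, V_2, \ldots$ with density $G$. Put
$M_t = \min\{V_1, \ldots, V_t\}$. When $G(v) > 0$, define the Markov kernel
\[
K_v(\theta, \cdot) =
\begin{cases}
\Pi(\cdot \mid A_v), & \theta \in A_v, \\
\delta_\theta, & \theta \notin A_v.
\end{cases}
\]

The following lemma is a mixture form of the Smith-Tierney formula
\citep{Smith1996}. For a chain started from its proposal, such a mixture
follows from \citep[Proposition 1 and Theorem 5]{Shin2026}. The proof below
multiplies nested averaging operators, as is done for isotropic Markov
semigroups in \citep{Bendikov2014}.

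\begin{lemma}
\label{lem:mixture}
For every $t \ge 1$, we have $R^t = \E K_{M_t}$.
\end{lemma}

\begin{proof}
For measurable $B \subseteq \Theta$,
\[
\E K_{V_1}(\theta, B)
= \int_0^{g(\theta)} \Pi(B \cap A_v) \, dv
+ \P(V_1 \ge g(\theta)) \, \delta_\theta(B).
\]
By Tonelli's theorem, the integral equals
$\int_B \min\{g(\theta), g(\w)\} \, \Pi(d\w)$. Comparing with \eqref{eq:R}, and
noting that both kernels have total mass one, we get $R = \E K_{V_1}$.

Let $u \le v$, so that $A_v \subseteq A_u$. The kernel $K_v$ fixes each point
outside $A_u$, maps $A_u$ into itself, and preserves $\Pi(\cdot \mid A_u)$.
Hence $K_u K_v = K_v K_u = K_u$. By independence,
$R^t = \E[K_{V_1} \cdots K_{V_t}] = \E K_{M_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
By Theorem~\ref{thm:worst} and Proposition~\ref{prop:exact}, it suffices to
bound the limit inferior from below when $g(\theta) > 0$. Fix
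$0 < b < c < g(\theta)$. By continuity, for small $\eta \in (0, 1]$ the test
function $\varphi(\w) = (\eta - \norm{\w - \theta})_+$ vanishes on
$\Theta \setminus A_c$. The sets $\{\varphi > 0\}$ and $\{g < b\}$ are nonempty
and relatively open in $\Theta$. Therefore $\Pi\varphi > 0$ and
$0 < G(c) \le G(b) < 1$.

For $v \le c$ we have $K_v\varphi(\theta) = \Pi\varphi / G(v)$. Thus
$K_v\varphi(\theta)/\Pi\varphi$ is at least $1$ for $v \le b$, at least
$1/G(b)$ for $b < v \le c$, and nonnegative for $v > c$. Write
$\lambda(v) = \P(V_1 > v)$, so that $\P(M_t > v) = \lambda(v)^t$.
Lemma~\ref{lem:mixture} gives
\[
\frac{R^t\varphi(\theta)}{\Pi\varphi} - 1
\ge \frac{\lambda(b)^t - \lambda(c)^t}{G(b)} - \lambda(b)^t
= \frac{[1 - G(b)] \lambda(b)^t - \lambda(c)^t}{G(b)}.
\]
Here $\lambda(b) - \lambda(c) \ge (c - b) G(c) > 0$, and
$\lambda(b) \ge 1 - b$ because $G \le 1$. It follows from \eqref{eq:lower} that
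\[
\liminf_{t \to \infty} \W_\rho(P^t(\theta, \cdot), \Pi)^{1/t}
\ge (1 - \e^*) \lambda(b)
\ge (1 - \e^*)(1 - b).
\]
Letting $b \downarrow 0$ finishes the proof.
\end{proof}

\end{document}
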